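\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\renewcommand{\S}{\mathbf{S}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KU}{\hat{\mathbf{K}}_{\mathrm{MVUE}}}
\newcommand{\KL}{\hat{\mathbf{K}}_{\mathrm{MLE}}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Unbiased estimation in decomposable Gaussian graphical models by one regression}
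\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian graphical model prescribes zeros in the inverse covariance (concentration) matrix. For decomposable graphs, Wiesel, Eldar and Hero found the minimum variance unbiased estimator (MVUE) of this matrix and showed that it dominates the maximum likelihood estimator (MLE). We give a short, self-contained proof of both statements. First, deleting one node removes a rank one term from the concentration matrix, and a single least squares regression shows that it removes the same term from the mean of the estimator. Next, we apply the classical completeness argument twice. The first application gives minimum variance. The second shows that the error within a clique is a conditional expectation of the global error, so that domination follows from Jensen's inequality, and holds for every quadratic loss. No Wishart theory, Stein identity or differentiation is used. We also determine exactly the sample sizes for which an unbiased estimator exists.
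\end{abstract}

\section{Introduction}

Estimating a Gaussian covariance from few samples requires prior structure. Graphical models supply it in the form of conditional independence relations, which are zeros of the concentration matrix \cite{dempster,lauritzen}. When the graph is decomposable, the maximum likelihood estimator (MLE) of this matrix is explicit. It adds the inverse sample covariances of the cliques and subtracts those of the separators \cite{lauritzen}.

Wiesel, Eldar and Hero \cite{weh} showed that reweighting these terms gives the minimum variance unbiased estimator (MVUE). This is their main result, Theorem 1 of \cite{weh}. Its companion, their Theorem 3, states that the MVUE dominates the MLE in mean-squared error (MSE). They prove the first by differentiating the hyper Wishart density of Dawid and Lauritzen \cite{dawid} and applying Hudson's identity for exponential families \cite{hudson}. For the second they extend Stein's unbiased risk estimate (SURE) to graphical models, and combine it with a matrix derivative of Haff \cite{haff} and two trace inequalities.

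A shorter route to unbiasedness is implicit in the textbooks. It combines two theorems: the expansion of the true concentration matrix over cliques and separators (\cite[Ch.~5]{lauritzen}, \cite[Theorem 2.1]{letac}), and the formula for the mean of an inverse Wishart matrix \cite[Sec.~3.2]{muirhead}. This route says nothing about domination, for which we know of no earlier proof on general decomposable graphs besides that of \cite{weh}.

In this paper, we prove both theorems without any of these results. Unbiasedness comes from one regression, in which the covariance of the fitted coefficients cancels against the difference of two weights. The two textbook theorems then follow as corollaries. Minimum variance comes from the completeness argument of Lehmann and Scheff\'e \cite{ls}, which we include. The largest saving is in the comparison with the MLE, where the same completeness argument takes the place of SURE and all the matrix calculus.

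The tools are classical. Removing nodes without creating new edges is the elimination process of Rose \cite{rose}, and the description of decomposable models by successive regressions goes back to Wermuth \cite{wermuth}. Regression variables are used to compute posterior means in \cite{raja}, and to estimate individual entries of a sparse concentration matrix in \cite{padma}. The invariance behind our Lemma \ref{lem_proj} is an instance of collapsibility onto a complete set \cite{frydenberg}. Our contribution is the way these tools are combined.

The paper is arranged as follows. Section \ref{sec_model} defines the model and lists the elementary facts that we assume. Section \ref{sec_mvue} derives the MVUE, Section \ref{sec_dom} compares it with the MLE, and Section \ref{sec_conc} concludes. The Appendix shows that the sample size condition cannot be weakened.

We write $[\M]_{A,B}$ for a submatrix, $\e_v$ for a coordinate vector and $\|\cdot\|$ for the Frobenius norm. The operator $[\cdot]^0$ pads a block with zeros to size $p\times p$, and $\succeq$ is the positive semidefinite order. Expectation under the concentration matrix $\K$ is denoted by $\E_\K$, or simply $\E$. Relations between random quantities hold with probability one.

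\section{Concentration estimation in graphical models}\label{sec_model}

\subsection{Decomposable models}
A graph on $V=\{1,\dots,p\}$ is decomposable when its cliques can be listed as $C_1,\dots,C_m$ so that each separator
\[
 S_k=C_k\cap(C_1\cup\dots\cup C_{k-1}),\qquad k\geq2,
\]
lies in some $C_j$ with $j<k$. We set $S_1=\emptyset$, $c_k=|C_k|$, $s_k=|S_k|$ and $c=\max_kc_k$. The edge set $E$ consists of the pairs $(i,j)$, including $i=j$, that lie in a common $C_k$. For the sake of induction we allow any such list of sets covering $V$, whether or not they are maximal. The model is
\[
 \mathcal{K}=\{\K\succ\0:\ [\K]_{i,j}=0\text{ for }(i,j)\notin E\}.
\]

\subsection{Problem formulation}
We observe an $n\times p$ matrix $\X$ whose rows are independent copies of $\x\sim\mathcal{N}(\0,\K^{-1})$, with $\K\in\mathcal{K}$ unknown. An estimator $\hat\K$ is unbiased if it is integrable and has mean $\K$ for every $\K\in\mathcal{K}$. Its MSE is $\E\|\hat\K-\K\|^2$, which may be infinite.

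Let $\S=\X^T\X$. For $F\subseteq E$, let $\S_F$ be the collection of entries of $\S$ indexed by $F$. Thus $\S_E$ is the incomplete sample covariance of \cite{weh}. For $A\subseteq V$, let $\X_A$ consist of the columns of $\X$ indexed by $A$, and define
\[
 \K_A=\big[([\K^{-1}]_{A,A})^{-1}\big]^0,\qquad
 \Q_A=\big[([\S]_{A,A})^{-1}\big]^0,\qquad
 \U_A=(n-|A|-1)\Q_A.
\]
All three are zero for $A=\emptyset$. The first is the concentration matrix of the variables in $A$. The other two exist when $n\geq|A|$, because $\X_A$ has a density and therefore full column rank.

\subsection{Elementary facts}
We take three standard facts for granted. None of them involves a graph.
\begin{itemize}
\item \emph{Schur complement:} With $R=V\setminus A$,
\begin{equation}\label{schur}
 \K_A=\big[[\K]_{A,A}-[\K]_{A,R}([\K]_{R,R})^{-1}[\K]_{R,A}\big]^0.
\end{equation}
\item \emph{Least squares:} Regress $\z\sim\mathcal{N}(\0,\I_n)$ on a fixed $n\times a$ matrix $\Y$ of rank $a<n$. The coefficient vector is $\mathcal{N}(\0,(\Y^T\Y)^{-1})$ and is independent of the residual sum of squares, which is $\chi^2_{n-a}$. The variable $1/\chi^2_d$ has a finite $q$th moment if and only if $d>2q$, and its mean is $1/(d-2)$ for $d>2$.
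\item \emph{Laplace transforms:} Two finite measures on a Euclidean space coincide if their Laplace transforms are finite and equal near the origin.
\end{itemize}

\section{Maximum likelihood and unbiased estimation}\label{sec_mvue}

\subsection{The two estimators}
For $n\geq c$, the MLE is \cite{lauritzen}
\begin{equation}\label{mle}
 \KL=n\sum_{k=1}^m(\Q_{C_k}-\Q_{S_k}).
\end{equation}
The estimator of \cite{weh} uses a weight that depends on the size of each block.

\begin{theorem}\label{thm_mvue}
The estimator
\begin{equation}\label{mvue}
 \KU=\sum_{k=1}^m(\U_{C_k}-\U_{S_k})
 =\sum_{k=1}^m\big((n-c_k-1)\Q_{C_k}-(n-s_k-1)\Q_{S_k}\big)
\end{equation}
is defined with probability one for $n\geq c$. For $n\geq c+2$ it is the unique unbiased function of $\S_E$, and every unbiased estimator $\tilde\K$ satisfies
\[
 \E\|\KU-\K\|^2\leq\E\|\tilde\K-\K\|^2\qquad\text{for all }\K\in\mathcal{K}.
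\]
\end{theorem}

The statement in \cite{weh} displays only the condition $n\geq c$. Requiring $n\geq c+2$ in the second assertion loses nothing: the Appendix shows that for $n\leq c+1$ no estimator of $\K$ is unbiased.

\subsection{Unbiasedness}
The only computation is the following regression.

\begin{lemma}\label{lem_reg}
Let $v\in B\subseteq V$, $A=B\setminus\{v\}$ and $n\geq|B|$. Suppose that $\bu=\K\e_v/\sqrt{[\K]_{v,v}}$ vanishes outside $B$. Then
\begin{equation}\label{rankone}
 \Q_B-\Q_A=\frac{(\bu-\bb)(\bu-\bb)^T}{r},
\end{equation}
where, given $\X_A$, the variables $\bb\sim\mathcal{N}(\0,\Q_A)$ and $r\sim\chi^2_{n-|A|}$ are independent.
\end{lemma}
\begin{IEEEproof}
The vector $\K^{-1}\bu$ is a multiple of $\e_v$, and $\bu^T\K^{-1}\bu=1$. Hence $\z=\X\bu$ is $\mathcal{N}(\0,\I_n)$ and independent of $\X_A$. Regress $\z$ on $\X_A$. The zero padded coefficient vector $\bb$ and the residual sum of squares $r=\|\X(\bu-\bb)\|^2$ have the stated law.

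Give the vectors supported on $B$ the inner product with matrix $\S$. Then $\Q_B=\sum_i\f_i\f_i^T$ for any orthonormal basis $(\f_i)$, and likewise for $A$. The residual $\X(\bu-\bb)$ is orthogonal to the columns of $\X_A$, so adjoining $(\bu-\bb)/\sqrt r$ to an orthonormal basis for $A$ gives one for $B$. This is (\ref{rankone}).
\end{IEEEproof}

The lemma also settles integrability. Apply it to the variables in $B$ alone, where the condition on $\bu$ is void. For every $B$ with $|B|\leq n$ and every $v\in B$, it gives
\begin{equation}\label{diag}
 \Q_B\succeq\Q_{B\setminus\{v\}},\qquad
 [\Q_B]_{v,v}\sim[\K_B]_{v,v}/\chi^2_{n-|B|+1}.
\end{equation}
The entries of $\Q_B\succeq\0$ are bounded by its trace. So $\Q_B$ is integrable for $n\geq|B|+2$ and square integrable for $n\geq|B|+4$.

\begin{IEEEproof}[Proof of Theorem \ref{thm_mvue}, unbiasedness]
We use induction on $p$, the case $p=0$ being empty. If $C_m=S_m$, dropping $C_m$ changes neither the model nor (\ref{mvue}). We may therefore choose $v\in C_m\setminus S_m$. Put $B=C_m$ and $A=B\setminus\{v\}$. As $v$ lies in no other $C_k$, Lemma \ref{lem_reg} applies. By definition,
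\[
 \U_B-\U_A=(n-|A|-2)(\Q_B-\Q_A)-\Q_A.
\]
Since $1/r$ has mean $1/(n-|A|-2)$, it follows that
\begin{equation}\label{cancel}
 \E\{\U_B-\U_A\mid\X_A\}=(\bu\bu^T+\Q_A)-\Q_A=\bu\bu^T.
\end{equation}

The remainder $\KU-(\U_B-\U_A)$ is the estimator (\ref{mvue}) for the list $C_1,\dots,C_{m-1},A$ on $V\setminus\{v\}$. By (\ref{schur}), the variables in $V\setminus\{v\}$ have concentration matrix $\K-\bu\bu^T$. This matrix has the zeros required by the new list, because $\bu$ vanishes outside $B$. By induction the remainder has mean $\K-\bu\bu^T$. Together with (\ref{cancel}), this gives $\E\KU=\K$.
\end{IEEEproof}

The case of a single clique, applied to the variables in $A$, is the inverse Wishart mean
\begin{equation}\label{local}
 \E\U_A=\K_A,\qquad n\geq|A|+2.
\end{equation}
Taking means in (\ref{mvue}) now gives the expansion $\K=\sum_k(\K_{C_k}-\K_{S_k})$. These are the two textbook theorems mentioned in the introduction.

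\subsection{Minimum variance}
We state the Lehmann--Scheff\'e argument for an arbitrary set of entries, so that it can be used twice.

\begin{lemma}\label{lem_tilt}
Fix $\K\in\mathcal{K}$ and a symmetric set $F\subseteq E$. Suppose that a statistic $\Z$ is integrable, with the same mean, under $\K+\T$ for all sufficiently small symmetric $\T$ vanishing outside $F$. Then $\E_\K\{\Z\mid\S_F\}=\E_\K\Z$.
\end{lemma}
\begin{IEEEproof}
It suffices to treat a scalar $Z$ of mean zero. The likelihood ratio of $\K+\T$ to $\K$ is a constant multiple of $e^{-\Tr(\T\S)/2}$, so
\[
 \E_\K\big\{Ze^{-\Tr(\T\S)/2}\big\}=0.
\]
Thus the measures $\E_\K\{Z^+;\,\S_F\in\cdot\,\}$ and $\E_\K\{Z^-;\,\S_F\in\cdot\,\}$ have finite and equal Laplace transforms near the origin. They coincide, which is the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm_mvue}, minimum variance]
Let $\tilde\K$ be unbiased. Lemma \ref{lem_tilt} with $F=E$ and $\Z=\tilde\K-\KU$ gives $\E\{\tilde\K\mid\S_E\}=\KU$. Uniqueness follows, and the inequality is Jensen's.
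\end{IEEEproof}

\section{Risk comparison by conditioning}\label{sec_dom}
We now compare the two estimators. Throughout this section, $\D=\KU-\K$ denotes the error of the MVUE.

\subsection{Local errors are conditional expectations}
\begin{lemma}\label{lem_proj}
If $n\geq c+2$ and $A$ is contained in some $C_k$, then
\[
 \E\{\D\mid[\S]_{A,A}\}=\U_A-\K_A.
\]
\end{lemma}
\begin{IEEEproof}
By Theorem \ref{thm_mvue} and (\ref{local}), the statistic $\Z=\KU-\U_A$ has mean $\K-\K_A$. If $\T$ vanishes outside $A\times A$, then (\ref{schur}) shows that adding $\T$ to $\K$ also adds $\T$ to $\K_A$. The mean of $\Z$ is therefore unchanged, and Lemma \ref{lem_tilt} applies with $F=A\times A$.
\end{IEEEproof}

\subsection{Domination of the MLE}
\begin{theorem}\label{thm_dom}
For all $n\geq c$ and $\K\in\mathcal{K}$,
\[
 \E\|\KU-\K\|^2\leq\E\|\KL-\K\|^2.
\]
For $n\geq c+4$, the same holds with $\|\cdot\|^2$ replaced by any positive semidefinite quadratic form.
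\end{theorem}
\begin{IEEEproof}
Let $n\geq c+4$, so that all terms are square integrable. Let $\langle\cdot,\cdot\rangle$ be the symmetric bilinear form associated with $\|\cdot\|^2$, and put $\rho_A=\E\|\U_A-\K_A\|^2$. Since $\E\D=\0$, Lemma \ref{lem_proj} gives, for each clique or separator $A$,
\[
 \E\langle\D,\U_A\rangle=\E\langle\D,\U_A-\K_A\rangle=\rho_A.
\]
It also shows that $\U_{S_k}-\K_{S_k}$ is a conditional expectation of $\U_{C_k}-\K_{C_k}$, so $\rho_{S_k}\leq\rho_{C_k}$ by Jensen's inequality. Now
\[
 \bH=\KL-\KU=\sum_{k=1}^m(\gamma_{c_k}\U_{C_k}-\gamma_{s_k}\U_{S_k}),
 \qquad \gamma_a=\frac{a+1}{n-a-1},
\]
and $0<\gamma_{s_k}\leq\gamma_{c_k}$. Therefore
\[
 \E\|\D+\bH\|^2-\E\|\D\|^2
 =\E\|\bH\|^2+2\sum_{k=1}^m(\gamma_{c_k}\rho_{C_k}-\gamma_{s_k}\rho_{S_k})\geq0.
\]

For $c\leq n\leq c+3$ the MSE of the MLE is infinite. Indeed, take the first $k$ with $c_k=c$, so that there is a node $v\in C_k\setminus S_k$. By (\ref{diag}), every summand of (\ref{mle}) is positive semidefinite. Hence $[\KL]_{v,v}\geq n[\Q_{C_k}]_{v,v}$, and the right side is not square integrable, again by (\ref{diag}).
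\end{IEEEproof}

\section{Conclusion and future work}\label{sec_conc}
We derived the MVUE of Wiesel, Eldar and Hero, and its domination of the MLE, from one regression and one completeness lemma. Identity (\ref{cancel}) explains the weights $n-|A|-1$: they drop by one for each added node, and this removes exactly the covariance of the fitted coefficients. For $n\geq c+4$ the domination extends to weighted losses and to each entry separately.

Lemma \ref{lem_tilt} does not use decomposability, and the proof of Lemma \ref{lem_proj} applies to an unbiased estimator on any graph. It would be interesting to know whether they lead to a comparison with the MLE when no closed form is available.

\appendix[Minimal sample size]
We show that no unbiased estimator exists for $n\leq c+1$. This is not used in the proofs above. An estimator may ignore observations, so it suffices to take $n=c+1$. Let $B$ be a clique of size $c$, let $v\in B$ and $A=B\setminus\{v\}$, and suppose that $Z$ is unbiased for $[\K]_{v,v}$.

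Work under $\K=\I$ and regress column $v$ of $\X$ on $\X_A$. Then
\[
 [\S]_{B,B}=\M+r\,\e_v\e_v^T,
\]
where $r\sim\chi^2_2$ is the residual sum of squares and $\M$ is the Gram matrix of $\X_A$ together with the fitted column. The matrix $\M$ is singular and independent of $r$. For a small symmetric matrix $\T$ indexed by $B$, unbiasedness at $\I+[\T]^0$ gives
\[
 \E_\I\big\{Ze^{-\Tr(\T[\S]_{B,B})/2}\big\}
 =(1+[\T]_{v,v})\,\E_\I e^{-\Tr(\T[\S]_{B,B})/2}
 =\E_\I e^{-\Tr(\T\M)/2},
\]
because $\E e^{-tr/2}=1/(1+t)$. Split $Z$ into its positive and negative parts. Uniqueness of Laplace transforms yields
\[
 \E_\I\{Z;\,[\S]_{B,B}\in\Omega\}=\Pr\{\M\in\Omega\}
\]
for every Borel set $\Omega$. When $\Omega$ is the set of singular matrices, the left side is $0$ and the right side is $1$, a contradiction.

\begin{thebibliography}{14}
\bibitem{dempster} A. P. Dempster, ``Covariance selection,'' \emph{Biometrics}, vol. 28, pp. 157--175, 1972.
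\bibitem{lauritzen} S. L. Lauritzen, \emph{Graphical Models}. Oxford University Press, 1996.
\bibitem{weh} A. Wiesel, Y. C. Eldar and A. O. Hero III, ``Covariance estimation in decomposable Gaussian graphical models,'' \emph{IEEE Trans. Signal Process.}, vol. 58, no. 3, pp. 1482--1492, 2010. Statements and numbering refer to the preprint arXiv:0903.1283.
\bibitem{dawid} A. P. Dawid and S. L. Lauritzen, ``Hyper Markov laws in the statistical analysis of decomposable graphical models,'' \emph{Ann. Statist.}, vol. 21, pp. 1272--1317, 1993.
\bibitem{hudson} H. M. Hudson, ``A natural identity for exponential families with applications in multiparameter estimation,'' \emph{Ann. Statist.}, vol. 6, pp. 473--484, 1978.
\bibitem{haff} L. R. Haff, ``Empirical Bayes estimation of the multivariate normal covariance matrix,'' \emph{Ann. Statist.}, vol. 8, pp. 586--597, 1980.
\bibitem{letac} G. Letac and H. Massam, ``Wishart distributions for decomposable graphs,'' \emph{Ann. Statist.}, vol. 35, pp. 1278--1323, 2007.
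\bibitem{muirhead} R. J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{ls} E. L. Lehmann and H. Scheff\'e, ``Completeness, similar regions, and unbiased estimation,'' Parts I and II, \emph{Sankhy\=a}, vol. 10, pp. 305--340, 1950, and vol. 15, pp. 219--236, 1955.
\bibitem{rose} D. J. Rose, ``Triangulated graphs and the elimination process,'' \emph{J. Math. Anal. Appl.}, vol. 32, pp. 597--609, 1970.
\bibitem{wermuth} N. Wermuth, ``Linear recursive equations, covariance selection, and path analysis,'' \emph{J. Amer. Statist. Assoc.}, vol. 75, pp. 963--972, 1980.
\bibitem{raja} B. Rajaratnam, H. Massam and C. M. Carvalho, ``Flexible covariance estimation in graphical Gaussian models,'' \emph{Ann. Statist.}, vol. 36, pp. 2818--2849, 2008.
\bibitem{padma} N. Padmanabhan, M. White, H. H. Zhou and R. O'Connell, ``Estimating sparse precision matrices,'' arXiv:1512.01241, 2015.
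\bibitem{frydenberg} M. Frydenberg, ``Marginalization and collapsibility in graphical interaction models,'' \emph{Ann. Statist.}, vol. 18, pp. 790--805, 1990.
\end{thebibliography}

\end{document}
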